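\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nf}{N_{\text{fob}}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newenvironment{bproof}{\par\smallskip\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{lemmaproof}{\par\smallskip\noindent{\bf Proof of Lemma.}}{\hfill\rule{2mm}{2mm}\par\medskip}

\title{Social Networks and Firm Failures in the Job Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the job market of Arcaute and Vassilvitskii, $n$ workers learn of jobs only through a social network, every firm has $k$ positions, and each side shares one ranking of the other. Under their local Gale-Shapley algorithm, a firm that loses its whole staff is out of business. They showed that an adversary who picks the initial matching, without knowing the ranking of the workers, can close at least $\lfloor \nu/(2k\Delta)\rfloor/(2^k k!(2\Delta-1)^k)$ firms in expectation. Here $\nu$ is the matching number of the network and $\Delta$ its maximum degree. They left the precise bound open.

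We raise the bound to $(\nu/k)(c\rho)^k$ whenever $\rho\nu\ge Ck$, where $\rho=\max\{\nu/n,\Delta^{-1/2}\}$ and $c,C$ are absolute constants. For fixed $k$, this is tight up to a constant factor on all large networks with a matching of linear size, whatever their degrees. For $k=1$ the answer lies between $\nu/8$ and $2\nu$ on every network.

We also remove the exponential loss in $k$ on two classes of networks. On networks of polynomial growth without isolated workers, a fraction of the firms that does not depend on $k$ can be closed, once the number of firms exceeds a constant. If expansion is at least a suitable polynomial in $k/\epsilon$, a uniformly random initial matching closes a $1-\epsilon$ fraction of the firms in expectation.
\end{abstract}

\section{Introduction}

A firm that hires by referral relies on its employees to bring in the next applicant. If they all leave before anyone new arrives, no worker will hear of the firm again. Arcaute and Vassilvitskii \cite{AV} found this effect when they added a social network to the stable matching model of Gale and Shapley \cite{GS}, and they used the number of failed firms to measure the efficiency of the market. Their lower bound allows failures to be extremely rare as soon as firms are large or workers have many friends. We show that in many such markets a constant fraction of the firms can fail, and in some nearly all of them do.

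\paragraph{Model} -
There are $n$ workers, connected by a graph $G$, and $n_f=n/k$ firms with $k$ positions each. The workers share a ranking of the firms, and the firms share a ranking of the workers. In the {\em local Gale-Shapley algorithm}, workers become active at random times and move to the best firm that employs a friend and will take them. An adversary who sees $G$, but not the ranking of the workers, chooses the initial matching. Let $V(G,k)$ be the expected number of failed firms that he can guarantee.

Write $\nu$, $\alpha$ and $\Delta$ for the matching number, independence number and maximum degree of $G$. Theorems 7 and 8 of \cite{AV}, together with the inequality $\alpha\ge n-2\nu$, give
\begin{equation}\label{eq:old}
\left\lfloor\frac{\nu}{2k\Delta}\right\rfloor\frac{1}{2^k\,k!\,(2\Delta-1)^k}\ \le\ V(G,k)\ \le\ n_f-\left\lceil\frac{\alpha}{k}\right\rceil\ \le\ \frac{2\nu}{k}.
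\end{equation}
The authors remark that these bounds are far apart on dense graphs, and they ask for the precise answer.

\paragraph{Our Contributions} -
Our main result, Theorem~\ref{thm:main}, improves the lower bound in (\ref{eq:old}). There are absolute constants $c,C>0$ such that, with $\rho=\max\{\nu/n,\Delta^{-1/2}\}$,
\[
V(G,k)\ \ge\ \frac{\nu}{k}\,(c\rho)^k\qquad\text{whenever }\rho\nu\ge Ck.
\]
This is at least $k!\,(c\sqrt{\Delta})^k$ times the earlier bound. Our constant $c$ is very small, so the gain is asymptotic, as either $k$ or $\Delta$ grows. If $G$ has a matching of linear size, as every regular graph does, the degree drops out entirely. For fixed $k$ we then get $V(G,k)=\Theta(n)$. For $k=1$ no hypothesis is needed, and $V(G,1)=\Theta(\nu)$ on every graph (Theorem~\ref{thm:one}).

We then let $k$ grow. Suppose that any two disjoint sets of $c_0(\epsilon/k)^{16}n\ge1$ workers are joined by an edge, where $c_0$ is an absolute constant. Then $V(G,k)\ge(1-\epsilon)n_f$, and a uniformly random initial matching achieves this (Theorem~\ref{thm:exp}). At the other extreme are graphs of polynomial growth, such as grids. If such a graph has no isolated vertices and $n_f$ exceeds a constant, then $V(G,k)=\Theta(n_f)$ uniformly in $k$ (Theorem~\ref{thm:growth}).

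\subsection*{Related Work}

The closest work is \cite{AV}, and we know of no earlier improvement of (\ref{eq:old}). We take two ideas from that paper. One is to orient the edges of a matching of $G$ at random, so that the adversary need not know the ranking. The other, used in its convergence proof, is that the best firms evolve without regard to the rest. Its lower bound keeps outsiders away from a failing firm by using an induced matching and requiring the neighbors to stay inactive. We let the neighbors act, and show that other firms absorb them.

Later work on locally stable matchings has mostly concerned convergence and optimization. Hoefer \cite{H} considers more general networks with correlated preferences. He shows that short paths to stability exist, although random dynamics can take exponential time. Hoefer and Wagner \cite{HW} prove that for general strict preferences it is NP-hard to decide whether such a path exists. Cheng and McDermid \cite{CM} study the computation of a largest locally stable matching, and Askalidis et al.\ \cite{A+} do so for a related notion of stability. Our question is instead about the matching that the random dynamics select.

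Several of our tools come from other areas. The exchange argument in Lemma~\ref{lem:swap} is modeled on the sampling lemma of G\"artner and Welzl \cite{GW}. The proof of Theorem~\ref{thm:exp} adapts the analysis of patience sorting; see Aldous and Diaconis \cite{AD}. Theorem~\ref{thm:growth} uses the ball growing method of Awerbuch \cite{Aw}, and the standard path counting bound on the speed at which influence spreads in a particle system.

\section{Definitions and Notation}

Let $G=(W,E)$ be a graph with at least one edge, on $n=kn_f$ workers. The words {\em better} and {\em worse} refer to the two common strict rankings. Every job is better than unemployment. The initial matching is {\em complete}: every firm starts with a staff of $k$ workers.

Each worker has an independent Poisson clock of rate one, and we say that she {\em rings} when it does. When $w$ rings, she gets an {\em offer} from every firm that employs a neighbor of $w$ and has either a vacancy or an employee worse than $w$. If her best offer improves on her current situation, she {\em moves} to that firm. If that firm was full, it {\em fires} its worst employee, whose position $w$ takes. This is the continuous time form of the algorithm in \cite{AV}.

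An empty firm makes no offers, so it stays empty. Let $\Nf$ be the number of firms that eventually become empty.

\begin{definition}[Value]
The value $V(G,k)$ is the maximum, over distributions on complete initial matchings, of the minimum of $\E[\Nf]$ over rankings of the workers.
\end{definition}

We use three simple facts.
\begin{itemize}
\item[(F1)] For every $j$, the evolution of the best $j$ firms is determined by their initial staffs, the ranking and the clocks. Indeed, their offers depend only on their staffs, every outsider prefers them to her current situation, and no employee of theirs accepts an offer from another, worse firm.
\item[(F2)] A worker who has never been fired is employed by her initial firm or a better one.
\item[(F3)] Let $X(s)$ be a set of workers determined by the history before time $s$. The expected number of rings at times $s\le t$ by members of $X(s)$ is $\int_0^t\E|X(s)|\,ds$.
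\end{itemize}
In every proof the ranking of the workers is fixed and arbitrary. The adversary's distribution never depends on it.

\section{Worst Case Efficiency on General Networks}

\subsection{The power of the adversary}

\begin{thm}[Improved Lower Bound on Firms]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\rho=\max\{\nu/n,\Delta^{-1/2}\}$. If $\rho\nu\ge Ck$, then
\[
V(G,k)\ \ge\ \frac{\nu}{k}\,(c\rho)^k .
\]
The adversary's distribution can be sampled in polynomial time.
\end{thm}

The adversary fills the worst firms, at random, with workers who each have a friend in a better firm. Within a short time $t$, a fraction of order $t$ of these workers leave. The difficulty is that their places may be refilled. We find a range of firms that have departures but make few hires. Since staffs are random, such a range can exist only if few applicants get past it. The firms below the range are thus sheltered, and each fails with probability at least $(t/40)^k$.

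The case $k=1$ follows from Theorem~\ref{thm:one} below, so assume $k\ge2$. We will choose a large integer $L$, then a small $\eta\le1/5$, and then a large $C\ge2^L$, all absolute constants. Put $t=\eta\rho\le\eta$. Let $q$ be the largest multiple of $2^L$ with $qk\le\nu$, and let $N=qk$. Since $\nu\ge Ck$, we have $N\ge\nu/2$.

\paragraph{The initial matching} -
Take a maximum matching $M$ of $G$ and $N$ of its edges. From each of these edges choose one endpoint, independently and uniformly, and call the other endpoint her {\em partner}. Let $U$ be the set of chosen workers. Fill the firms from best to worst, first with the workers not covered by $M$, and then with the covered workers outside $U$. Call the firms so filled {\em upper firms}. The remaining firms $g_1\succ\dots\succ g_q$ receive the parts $S_1,\dots,S_q$ of a uniformly random partition of $U$ into sets of size $k$.

With probability at least $1/2$, at least $N/2$ members of $U$ are better than their partners. From now on we condition on such a choice of $U$. Among these members fix disjoint sets $A$ and $B$ of size $N/4$, with all of $A$ better than all of $B$. A member of $A\cup B$ {\em escapes} if her first ring occurs by time $t$ and leaves her in an upper firm. She {\em fails} if it occurs by time $t$ and does not.

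Let $U_j=U\setminus(S_1\cup\dots\cup S_j)$, and let $\F_j$ be generated by all the clocks and by $S_1,\dots,S_j$. By (F1), $\F_j$ determines the evolution of the upper firms and of $g_1,\dots,g_j$. Given $\F_j$, the sets $S_{j+1},\dots,S_q$ form a uniformly random partition of $U_j$.

We first show that the market is only slightly disturbed by time $t$.

\begin{lemma}[Few Moves]\label{lem:moves}
The expected number $m$ of moves by time $t$ is at most $6\eta N$. The expected number of workers who fail is at most $6\eta Nt$.
\end{lemma}

\begin{lemmaproof}
If $\rho=\nu/n$, then $m\le nt=\eta\nu\le2\eta N$. Suppose that $\rho=\Delta^{-1/2}$, and let $z$ be a worker not covered by $M$. All her neighbors are covered, so none starts in a better firm than she does. By (F2), she can move only after she has been fired or one of her neighbors has rung. The expected number of workers able to move at a time $s\le t$ is therefore at most $2\nu+m+2\nu\Delta s$. By (F3),
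\[
m\le 2\nu t+mt+\nu\Delta t^2\le(2\eta+\eta^2)\nu+\eta m,
\]
so $m\le3\eta\nu\le6\eta N$.

At her first ring, a member of $A\cup B$ whose partner has never been fired gets an offer from the partner's firm, which is an upper firm. Each move fires at most one worker. By (F3), at most $mt$ workers fail in expectation.
\end{lemmaproof}

Let $h_j$ be the number of hires made by $g_j$ by time $t$. For $1\le i\le L$, let {\em zone} $i$ consist of the indices $j$ with $q(1-2^{1-i})<j\le q(1-2^{-i})$. The firms of this zone start with $N/2^i$ workers in total, and so do the firms below it.

\begin{lemma}[A Zone with Few Hires]\label{lem:zone}
There is an $i\le L$ such that, with $N'=N/2^i$,
\[
\sum_{j\text{ in zone }i}\E[h_j]\ \le\ \frac{2N't}{L}+7\eta Nt .
\]
\end{lemma}

\begin{lemmaproof}
Call a ring {\em irregular} if the worker has been fired before, or if she is in $U$ and has rung before. The expected number of irregular rings by time $t$ is at most $mt+Nt^2\le7\eta Nt$. By (F2), any other ring at which $g_j$ hires is the first ring of a member of $U_j$.

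Let $w$ be a uniformly random member of $S_q$. For $j<q$, let $\delta_j$ be the probability that the first ring of $w$ occurs by time $t$ and leaves her at $g_j$. These events are disjoint, so $\sum_j\delta_j\le t$. Hence the sum over some zone is at most $t/L$.

Given $\F_j$, the worker $w$ is uniform in $U_j$. So $g_j$ makes at most $|U_j|\delta_j$ hires in expectation at rings that are not irregular. Finally, $|U_j|\le2N'$ throughout the zone.
\end{lemmaproof}

Next we describe the applicants who could keep a low firm in business.

\begin{definition}[Exposure]
A ring of a worker $z$ at time $s\le t$ is a {\em $j$-threat} if
\begin{enumerate}
\item just after it, $z$ is employed neither by an upper firm nor by any of $g_1,\dots,g_j$; and
\item either $s>t/2$, or $z$ is better than every member of $B$.
\end{enumerate}
A worker is {\em $j$-exposed} if, before her own first ring, some ring of a neighbor is a $j$-threat.
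\end{definition}

For $j\le J$, every $J$-exposed worker is $j$-exposed. Call a worker {\em quiet} if she does not ring by time $t$. For $j<q$, let $\beta_j$ be the fraction of $U_j$ that is quiet and $j$-exposed. Let $a_j$ be the number of members of $S_j$ who are not quiet. Let $r_j$ be the number of members of $S_j\cap B$ who escape by time $t/2$.

The following lemma is the key step.

\begin{lemma}[Exchange]\label{lem:swap}
For $1\le j\le J<q$,
\[
\E\big[r_j(1-a_j/k)\,\beta_J\big]\ \le\ 5\,\E[h_j].
\]
\end{lemma}

\begin{lemmaproof}
Condition on $\F_{j-1}$. By (F1), every choice of initial staff determines a run of $g_j$ on $[0,t]$. Call a member of that staff {\em pivotal} if, during the run, $g_j$ fires her, or hires a worker whose only neighbor on the staff at that moment is she. Each hire makes at most two members pivotal. Call a member {\em idle} if she is quiet and not pivotal.

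Choose $x\in S_j$ and $y\in U_j$ uniformly, and let $S'=(S_j\setminus\{x\})\cup\{y\}$. The pairs $(S_j,x)$ and $(S',y)$ have the same distribution.

\smallskip
\noindent{\bf Claim}: If $x$ is idle in $S_j$, $r_j>h_j$, and $y$ is quiet and $j$-exposed, then $y$ is pivotal in $S'$.
\smallskip

Suppose instead that $y$ is idle in $S'$. We show by induction over the rings that the staffs in the two runs always have the form $Q\cup\{x\}$ and $Q\cup\{y\}$, with a common $Q$. The ringing worker $z$ is neither $x$ nor $y$. If $z\in Q$, or if the ring leaves $z$ in a firm better than $g_j$, it has the same effect on both runs. Otherwise, suppose that $g_j$ hires $z$ in one of the runs. Then $z$ has a neighbor in $Q$, and there is either a vacancy or a member of $Q$ worse than $z$. So $z$ is hired in the other run too. In both runs the worker fired, if any, is the worst member of $Q$. This completes the induction.

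Now consider a $j$-threat by a neighbor $z$ of $y$, at time $s$. Since $r_j>h_j$, some $b\in B\cap S_j\cap S'$ escapes by time $t/2$, and no hire takes her initial position. At time $s$ that position is vacant or still held by $b$. In the second case $s\le t/2$, so $z$ is better than $b$. In the run from $S'$ the firm employs $y$, and so in either case it makes an offer to $z$. The ring then leaves $z$ at $g_j$ or a better firm. As the runs agree, it was not a $j$-threat. This proves the claim.

The probability that $y$ is pivotal in $S'$ equals the probability that $x$ is pivotal in $S_j$, which is at most $2\E[h_j]/k$. At least $k-a_j-2h_j$ members of $S_j$ are idle. The claim therefore gives
\[
\E\big[(k-a_j-2h_j)\,\mathbf 1_{\{r_j>h_j\}}\,\beta_j\big]\le2\,\E[h_j].
\]
Since $r_j\le k$, we have $r_j(1-a_j/k)\le(k-a_j)\mathbf 1_{\{r_j>h_j\}}+h_j$. Using $\beta_j\le1$, we get $\E[r_j(1-a_j/k)\beta_j]\le5\E[h_j]$.

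Given $\F_j$, the set $U_J$ is a uniformly random subset of $U_j$ of a fixed size. Hence $\E[\beta_J\mid\F_j]\le\beta_j$. As $\F_j$ determines $r_j$ and $a_j$, the lemma follows.
\end{lemmaproof}

We can now prove Theorem~\ref{thm:main}.

\begin{bproof}
Take the zone given by Lemma~\ref{lem:zone}. Let $J$ be its last index, so that $|U_J|=N'$. Sums over $j$ below run over this zone.

{\em Few workers are exposed.} Let $Y$ be the number of members of $B$ who start in the zone and ring by time $t/2$. Then $\E[Y]=N'(1-e^{-t/2})/4\ge N't/10$. Since $Y$ is a sum of pairwise negatively correlated indicators, its variance is at most $\E[Y]$.

Because $k\ge2$ and $r_j\le a_j$,
\[
r_j\le2r_j(1-a_j/k)+2a_j(a_j-1)/k .
\]
Also $\E[a_j(a_j-1)]\le k^2t^2$, and $Y$ exceeds $\sum_jr_j$ by at most the number of workers who fail. The three lemmas now give
\[
\E[Y\beta_J]\le10\sum_j\E[h_j]+2N't^2+6\eta Nt\le\frac{20N't}{L}+78\eta Nt .
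\]
By the variance bound, $\E[Y]\,\E[\beta_J]\le\E[Y\beta_J]+\sqrt{\E[Y]}$. Therefore
\begin{equation}\label{eq:beta}
\E[\beta_J]\le\frac{200}{L}+780\cdot2^L\eta+\sqrt{\frac{10}{N't}} .
\end{equation}

{\em Many workers leave unexposed.} Call a member of $A\cap U_J$ {\em good} if she escapes after time $t/2$ and is not $J$-exposed. Let $X$ be the number of good workers. The expected number of members of $A\cap U_J$ whose first ring lies in $(t/2,t]$ is $N'(e^{-t/2}-e^{-t})/4\ge N't/10$. From these we subtract the workers who fail and those who are exposed.

Let $Z(s)$ be the set of members of $U_J$ who have not rung before time $s$ but have already become $J$-exposed. Given the past, each of them stays quiet with probability at least $e^{-t}\ge1/2$. So $\E|Z(s)|\le2N'\E[\beta_J]$. By (F3), the expected number of $J$-exposed members of $U_J$ who ring by time $t$ is at most $2N't\,\E[\beta_J]$. Thus
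\begin{equation}\label{eq:good}
\E[X]\ge N't\left(\frac1{10}-6\cdot2^L\eta-2\,\E[\beta_J]\right).
\end{equation}
Note that $N't\ge2^{-L-1}\eta\rho\nu\ge2^{-L-1}\eta Ck$. By (\ref{eq:beta}) and (\ref{eq:good}), we can choose $L$, $\eta$ and $C$, in this order, so that $\E[X]\ge N't/20$ and $N't\ge40k$.

{\em A firm of good workers goes out of business.} Let $j>J$, and suppose that all of $S_j$ is good. Suppose that $g_j$ makes its first hire, of a worker $z$, at a time $s\le t$. Then $z$ has a neighbor in $S_j$ who has not yet rung. If $s\le t/2$, the firm is still full, so $z$ is better than a member of $A$ and hence better than all of $B$. In every case the ring of $z$ is a $J$-threat, and the neighbor is $J$-exposed, a contradiction. So $g_j$ hires nobody by time $t$, and by then its whole staff has escaped.

The set of good workers is determined by $\F_J$. Given $\F_J$, each of the last $N'/k$ firms has only good workers with probability $\binom Xk/\binom{N'}k\ge(\max\{X-k,0\}/N')^k$. By Jensen's inequality, the expectation of this is at least $(t/40)^k$. Removing the conditioning on $U$, we obtain
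\[
\E[\Nf]\ \ge\ \frac12\cdot\frac{N'}{k}\left(\frac t{40}\right)^k\ \ge\ \frac{\nu}{k}\,(c\rho)^k,\qquad c=\frac{\eta}{40\cdot2^{L+2}} .
\]
The construction needs only a maximum matching and uniform sampling, so it takes polynomial time.
\end{bproof}

\begin{cor}[Networks with a Large Matching]\label{cor:linear}
If $\nu\ge\epsilon n$ and $n\ge Ck/\epsilon^2$, then $\epsilon(c\epsilon)^k\,n_f\le V(G,k)\le n_f$. In particular, for fixed $k$, we have $V(G,k)=\Theta(n)$ on regular graphs, uniformly in the degree.
\end{cor}

\begin{bproof}
Apply Theorem~\ref{thm:main} with $\rho\ge\epsilon$. In a $d$-regular graph, the $2\nu$ covered vertices meet all $nd/2$ edges, so $\nu\ge n/4$.
\end{bproof}

\subsection{One position per firm}

When $k=1$, every disturbance of the market can be charged to a firm that has already closed. This gives the order of the value on all graphs.

\begin{thm}[Value for $k=1$]\label{thm:one}
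For every $G$, we have $\nu/8\le V(G,1)\le2\nu$. A uniformly random complete matching achieves the lower bound.
\end{thm}

\begin{bproof}
The upper bound is in (\ref{eq:old}). Let $H(s)$ be the number of empty firms at time $s$, and let $d=\E[H(1)]$. Note that $H(s)$ is also the number of unemployed workers, and the number of moves made so far by employed workers. By (F3), the expected number of moves by a time $s\le1$ is at most $(1+s)d$.

Fix a maximum matching of $G$. Call one of its edges {\em live} if its better endpoint started in the worse firm, and neither endpoint has moved or been fired. Initially $\nu/2$ edges are live in expectation, and each move destroys at most two. If the better endpoint of a live edge rings, she moves and her firm closes. So, by (F3),
\[
d\ \ge\ \int_0^1\Big(\frac\nu2-2(1+s)d\Big)\,ds\ =\ \frac\nu2-3d ,
\]
which gives $d\ge\nu/8$.
\end{bproof}

\section{Worst Case Efficiency with Large Firms}

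It takes time about $\ln k$ for all $k$ employees of a firm to ring. The proof of Theorem~\ref{thm:main} follows the market only for a bounded time, and so it loses a factor exponential in $k$. In this section we control the market for long enough to avoid that loss, on two classes of networks.

\subsection{Well connected networks}

\begin{definition}[Joined Graph]
For a positive integer $a$, a graph is {\em $a$-joined} if there is an edge between any two disjoint sets of $a$ vertices.
\end{definition}

\begin{thm}[Collapse on Expanders]\label{thm:exp}
There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le1/2$, and let $G$ be $a$-joined for some $a\le c_0(\epsilon/k)^{16}n$. If the initial complete matching is uniformly random, then $\E[\Nf]\ge(1-\epsilon)n_f$ for every ranking.
\end{thm}

The complete graph is $1$-joined. If $np\to\infty$, a union bound shows that the random graph $G(n,p)$ is $\lceil\gamma n\rceil$-joined with high probability, for every fixed $\gamma>0$. So for fixed $k$, only $o(n_f)$ firms survive in expectation on these networks.

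The reason is that a few top firms keep replacing one worker by another. In doing so they absorb nearly all applicants, while the other firms drain.

\begin{bproof}
Let $\delta=\epsilon/(10k)$, so that $1\le a\le c_1\delta^{16}n$ with $c_1=10^{16}c_0$ as small as we wish. Put
\[
T=\ln(1/\delta)\le1/\delta,\qquad L=\lceil32\delta^{-5}\rceil,\qquad \lambda=\delta^4n/L .
\]
For small $c_1$ we have $a\le\lambda/4$ and $\delta n_f\ge L$.

We generate the rings in a different way. Give a rate one clock to every position, and a spare clock to every worker. An employed worker rings with the clock of her position, and an unemployed worker with her spare. Distinct workers always use distinct clocks, so the law of the process is unchanged. A position is {\em silent} if its clock does not ring by time $T$. This has probability $\delta$, and a silent position is occupied throughout $[0,T]$.

Call the worst $\lceil\delta^2n\rceil$ workers {\em low}. A {\em reserve} is a silent position whose initial occupant is low. Split the other workers by rank into classes $1,\dots,L$, best first, each of size at most $2n/L$. Split $[0,T]$ into $L$ equal periods. A ring has {\em type} $(i,j)$ if it is by a worker of class $i$ in period $j$. Starting from the best firm, form {\em bands} $1,\dots,2L$, each of $\lceil\delta n_f/L\rceil$ consecutive firms. The bands contain at most $4\delta n_f$ firms in total.

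Call a ring of type $(i,j)$ {\em blind} if band $i+j-1$ currently employs at least $a$ workers worse than class $i$, and none of them is a neighbor of the ringing worker. At any moment, fewer than $a$ workers of each class would have a blind ring. By (F3), the expected number of blind rings is at most $aLT$.

Let $\mathcal E$ be the event that
\begin{enumerate}
\item every band has at least $\lambda/2$ reserves;
\item there are at most $\lambda/8$ rings of each type; and
\item there are at most $\lambda/8$ blind rings.
\end{enumerate}
The number of reserves in a band has mean at least $\lambda$, and variance at most its mean. The number of rings of a type is Poisson with mean at most $2nT/L^2\le\lambda/16$. By the inequalities of Chebyshev, Chernoff and Markov, $\mathcal E$ fails with probability at most
\[
\frac{8L}{\lambda}+L^2e^{-\lambda/48}+\frac{8aLT}{\lambda}=O(c_1\delta).
\]
This is at most $\delta$ for small $c_1$.

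We claim that, on $\mathcal E$, every ring of type $(i,j)$ that is not blind leaves the worker in band $i+j-1$ or a better one. We use induction over time. Suppose that a reserve of band $i+j-1$ is held by a worker of class at most $i$. She was hired at an earlier ring, of a type $(i',j')$ with $i'\le i$ and $j'\le j$. By induction, that ring was blind or had type $(i,j)$. So there are at most $\lambda/4$ such reserves, and at least $\lambda/4\ge a$ reserves of the band hold workers worse than class $i$. One of these workers is a neighbor of the ringing worker. The ringing worker therefore ends up in that neighbor's firm or a better one, which proves the claim.

Now take a firm outside the bands that has no silent position. Suppose that no blind ring, and no ring of a low worker by time $T$, leaves the ringing worker at this firm. On $\mathcal E$, the firm hires nobody by time $T$, and each of its employees rings and leaves. The expected number of surviving firms is thus at most
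\[
4\delta n_f+\delta n+\lceil\delta^2n\rceil T+aLT+\delta n_f\ \le\ 9\delta n\ \le\ \epsilon n_f .
\]
The five terms count the bands, the silent positions, the rings of low workers, the blind rings, and the failure of $\mathcal E$.
\end{bproof}

\subsection{Networks of polynomial growth}

\begin{thm}[Value under Polynomial Growth]\label{thm:growth}
For every integer $D\ge1$ there are $c_D,C_D>0$ with the following property. Suppose that $G$ has no isolated vertices, that every ball of radius $r$ has at most $(r+1)^D$ vertices, and that $n_f\ge C_D$. Then $V(G,k)\ge c_Dn_f$, whatever the value of $k$.
\end{thm}

The adversary cuts the network into regions that barely interact, and uses three kinds of firms. {\em Donors} draw workers away from {\em absorbers}. The resulting vacancies let the absorbers take the whole staff of a {\em target}. The cutting is done by Lemma~\ref{lem:cells}, in Appendix~\ref{ap:tech}.

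We also use the ballot theorem \cite[Chapter III]{Fe}. If $y>x$ votes for one candidate and $x$ for another are counted in uniformly random order, the first is strictly ahead throughout with probability $(y-x)/(y+x)$. Say that a set $Y$ of workers {\em leads} a disjoint set $X$ if, at all times, at least as many members of $Y$ as of $X$ have rung. By the ballot theorem, this fails with probability at most $2|X|/|Y|$.

\begin{bproof}
We have $\Delta+1\le2^D$ and $\nu\ge n/(2\Delta)$. So Theorem~\ref{thm:main} covers all $k$ below any constant depending on $D$, and we may assume that $k$ is large. Asymptotic notation refers to $k\to\infty$ with $D$ fixed, uniformly in $G$. Put
\[
K=100\cdot2^D,\qquad p=\lfloor k/(2K^2)\rfloor,\qquad T=2\ln k,\qquad R=\lceil10\Delta T\rceil .
\]

{\em Modules.} A module consists of one target, $K$ absorbers, and $K^2$ donors for each absorber. Its donors are better than its absorbers, which are better than its target. Form $\lfloor n_f/(1+K+K^3)\rfloor$ disjoint modules. In each, split $k$ into $K$ nearly equal integers $k_g$, one for each absorber $g$.

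We allot disjoint {\em blocks} of workers to these firms. Each donor has $K$ blocks of nearly equal size, with $k+p$ workers in total. Each absorber $g$ has one block of $k-K^2p+k_g$ workers. A module then has as many workers as positions. Leftover workers form one more block.

To choose the blocks, apply Lemma~\ref{lem:cells} with $\theta=k^{-1/(4D)}$, which gives cells of size $O(\sqrt k)$. List the workers cell by cell, and let the blocks be consecutive intervals of the list. Only $O(n/k)$ cells are split, so $O(\theta n)$ edges join different blocks.

A worker is {\em interior} if the ball of radius $R+1$ around her lies in her block. The {\em border} of a module consists of its workers who are not interior, together with all outside workers within distance $R$ of its workers. Each border worker is within distance $R+1$ of an edge that joins two blocks and has an endpoint in the module. The borders thus have total size $O(\theta nR^D)=o(n)$, and at least half of the modules have a border of size $o(k)$. We staff these modules as follows, and fill all other firms arbitrarily.

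Each donor independently chooses one of its $K$ blocks uniformly at random. An independent set of $p$ interior workers of that block, called {\em movers}, starts at the donor's absorber. The other $k$ workers in the donor's blocks start at the donor. In the block of an absorber $g$, an independent set of $k_g$ interior workers starts at the target, and the rest start at $g$. These sets exist because any $b$ workers include an independent set of size at least $b/2^D$.

Fix one such module. It suffices to show that its target is empty at time $T$ with probability at least $2^{-K}-o(1)$. All statements below concern the interval $[0,T]$.

{\em Locality.} If a firm ever employs $w$, there is a path $w_0,\dots,w_\ell=w$ from its initial staff on which $w_1,\dots,w_\ell$ ring in this order. To see this, trace each worker's first hire back to a neighbor already on the staff. The probability that a path of length $R$, ringing in order, starts or ends in the module is at most $O(k)(\Delta T)^R/R!=o(1)$. Assume that there is no such path. Then:
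\begin{itemize}
\item an interior worker of the module, or a neighbor of one, is employed only by firms with initial staff in her block;
\item a firm of the module employs only workers of the border, or of blocks in which it has initial staff.
\end{itemize}

{\em Donors.} Call the worst $2p$ of the $k+p$ workers in a donor's blocks {\em weak}. The border has at most $p$ workers. So if a worker in these blocks is not weak, fewer than $k$ of the donor's possible employees are better than she is. The donor never fires her, and makes her an offer whenever it employs one of her neighbors.

Call a mover {\em reliable} if neither she nor any of her neighbors is weak. Her neighbors start at the donor and, by locality, stay there. Hence she joins the donor at her first ring and remains.

{\em Absorbers.} For an absorber $g$, let $Z_g$ be the set of weak workers in the blocks chosen by its donors. Let $X_g$ consist of $Z_g$ and the $k_g$ workers of the block of $g$ who start at the target. Weakness does not depend on the donors' choices. So $\E|Z_g|=2pK\le k/K$, and $\E|X_g|\le3k/K$. An interior worker who starts at a donor and is not weak stays there. Therefore every employee of $g$ belongs to its initial staff, to $X_g$, or to the border.

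Of the $K^2p\ge k/3$ movers of $g$, at most $2^D|Z_g|$ are not reliable. If $2^D|Z_g|\le k/12$, fix two disjoint sets $Y_g$ and $Y'_g$, each of $\lceil k/9\rceil$ reliable movers of $g$. Let $\mathcal E_g$ be the event that this inequality holds and $Y_g$ leads $X_g$. It fails with probability at most $12\cdot2^D/K+54/K\le1/2$.

The $K$ events $\mathcal E_g$ depend on different donors' choices and different workers' clocks, so they are independent. Moreover, $Y'_g$ fails to lead the border with probability $o(1)$. So, with probability at least $2^{-K}-o(1)$, locality holds, every $\mathcal E_g$ holds, every $Y'_g$ leads the border, and all initial employees of the target ring by time $T$. Assume all of this.

Take the initial staff of $g$, remove the reliable movers who have rung, and add the members of $X_g$ and of the border who have rung. This set always has at most $k$ members, and it contains the current staff of $g$. When $g$ hires a worker, or a member of $X_g$ rings, the set contains both that worker and the staff just before the ring. Hence $g$ never fires anyone, and it has room for every member of $X_g$ who applies.

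{\em The target.} All neighbors of the target's initial employees start at absorbers. They are never fired, and by locality they never leave. So the target hires nobody, and each of its employees moves to an absorber at her first ring. It is empty by time $T$.
\end{bproof}

\subsection{Discussion}

The upper bound in (\ref{eq:old}) comes from a social planner who ranks an independent set of workers first. Our results show that this simple policy is optimal up to a constant factor in four settings: for $k=1$; for fixed $k$ on large networks with a matching of linear size; and under the hypotheses of Theorem~\ref{thm:exp} or of Theorem~\ref{thm:growth}. In Theorems~\ref{thm:one} and~\ref{thm:exp} the initial matching is uniformly random. There the losses are typical of the market, and do not require an adversary.

\section{Conclusions}

For markets with $\rho\nu\ge Ck$, we have removed the factor $k!$ from the lower bound of Arcaute and Vassilvitskii, and replaced the maximum degree by the smaller of $\sqrt\Delta$ and $n/\nu$, at the cost of a constant in the base of the exponential. In the settings just listed, we have answered their question up to constant factors.

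We have not determined $V(G,k)$ in general. For fixed $k\ge2$ and $\nu=o(n)$, we do not know how much of the factor $\rho^k$ is necessary. For growing $k$, the networks between our two classes remain open, and expanders of constant degree are a natural next case.

\appendix

\section{A Technical Lemma}\label{ap:tech}

The following is the usual ball growing argument \cite{Aw}. We include the proof for completeness.

\begin{lemma}[Small Cells]\label{lem:cells}
Suppose that every ball of radius $r$ in $G$ has at most $(r+1)^D$ vertices, and let $0<\theta\le1$. Then $W$ can be partitioned into cells of size $O_D(\theta^{-2D})$ so that at most $\Delta\theta n$ edges join different cells.
\end{lemma}

\begin{lemmaproof}
Pick a vertex of the remaining graph, and let $B_r$ be the ball of radius $r$ around it in that graph. Take the least $r$ with $|B_{r+1}|\le(1+\theta)|B_r|$. Remove $B_r$ as a cell, and repeat. At most $\Delta\theta|B_r|$ edges join this cell to the vertices that remain, which gives the bound on edges. By minimality, $(1+\theta)^r\le|B_r|\le(r+1)^D$. Hence $r=O_D(\theta^{-2})$, and $|B_r|=O_D(\theta^{-2D})$.
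\end{lemmaproof}

\end{document}
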